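# On the Best Histogram for a Continuous Density: The Possible $L_2$ Rates

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Suppose $X_1,\dots,X_k$ are drawn independently from a density $f\in L_2$ concentrated on an interval $I$, bounded or not. A *mesh* $M$ of width $h$ is a set of points $x_0+jh$, with $j$ running over the integers. Its cells are the intervals $[x_0+jh,\,x_0+(j+1)h)$. On a cell holding $N$ observations, the histogram $H$ has height $N/kh$. Its mean square error is

$$\delta_k^2(M)=E\int (H-f)^2. \tag{1.1}$$

Fix a finite set $Z$ in the closure of $I$, containing any finite endpoints of $I$. Call a mesh *admissible* if it contains $Z$, and assume there is at least one such mesh. Thus $I$ is a union of cells, apart from endpoints. The reference point $x_0$ can be held fixed by putting it in $Z$. On the whole line, it can be left free by taking $Z$ empty. The error of the best histogram is

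$$R_k=\inf\{\delta_k^2(M): M \text{ admissible}\}. \tag{1.2}$$

Put $\gamma=\int_I f'^2$ if $f$ is locally absolutely continuous inside $I$, and $\gamma=\infty$ otherwise. Put $\beta=\frac14 6^{2/3}\gamma^{1/3}$. Freedman and Diaconis (1981, Theorem 1.7) proved, for a fixed reference point, that $R_k\sim\beta k^{-2/3}$ when $0<\gamma<\infty$. They also gave examples with $\gamma=\infty$ where the rate is slower.

Can their hypothesis be weakened, and can their rate be improved? These questions will be answered on the following assumption:

(1.3) $f\in L_2$ is continuous, and not constant, on the interior of $I$.

In fact, all possible sequences $R_k$ will be found, up to constant factors. For any $f\in L_2$, the sequence $r_k=R_k$ has the elementary properties

(1.4) $r_k$ is nonincreasing, $r_k\to0$, and $kr_k$ is nondecreasing.

Continuity imposes exactly one more. To state it, let

$$\Phi_k(r)=(kr_k)^{1/2}\sum_{j\ge k} r_j\,j^{-1/2}. \tag{1.5}$$

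Call a sequence $\Phi_k$ *almost increasing* if there is a constant $C$ with $\Phi_i\le C\Phi_k$ whenever $i\le k$. A sequence which is identically infinite counts as almost increasing. Write $r_k\asymp s_k$ if the ratio is bounded away from $0$ and $\infty$.

(1.6) **Theorem.** *Let $r_k$ be a positive sequence satisfying* (1.4). *There is a density satisfying* (1.3) *with $R_k\asymp r_k$ if and only if $\Phi_k(r)$ is almost increasing. The density can then be taken continuous on the whole line, with compact support. If the series in* (1.5) *converges, it can be taken unimodal as well.*

The same functional has an exact limit.

(1.7) **Theorem.** *Assume* (1.3). *Whether $\gamma$ is finite or infinite,*

$$\lim_{k\to\infty}\Phi_k(R)=\tfrac92\,\gamma^{1/2}\qquad\text{and}\qquad \limsup_{k\to\infty}\,k^{2/3}R_k=\beta .$$

So, among continuous densities, the hypothesis of Freedman and Diaconis is necessary for their conclusion.

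(1.8) **Corollary.** *Assume* (1.3). *Then $R_k=O(k^{-2/3})$ if and only if $\gamma<\infty$. Furthermore, $\gamma<\infty$ if, for some $c>0$ and all large $k$, the infimum in* (1.2) *is attained at a width of at least $ck^{-1/3}$.*

On the other hand, the $\limsup$ in (1.7) cannot be replaced by a limit. Along a subsequence, the histogram can do much better for a rough continuous density than for any smooth one. The gain has to be repaid at other sample sizes. Define the worst and best exponents by

$$a=\liminf_{k\to\infty}\frac{\log(1/R_k)}{\log k},\qquad A=\limsup_{k\to\infty}\frac{\log(1/R_k)}{\log k}.$$

(1.9) **Theorem.** *As $f$ ranges over the densities satisfying* (1.3), *the pairs $(a,A)$ which occur are exactly those with $0\le a\le A\le1$ and*

$$\frac1a+\frac1A\ge3,$$

*where $1/0=\infty$.*

In words, the harmonic mean of the two exponents is at most $2/3$. For instance, there is a continuous density with $A=4/5$, the usual exponent for kernel estimates. Any such density has $a\le4/7$. The value $A=1$ occurs too, and forces $a\le1/2$.

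Letting the data choose the mesh does not get around these bounds.

(1.10) **Proposition.** *Assume* (1.3). *There are $c>0$ and $k^*$, depending on $f$, such that $E\int(H-f)^2\ge cR_k$ for all $k\ge k^*$ and every measurable rule for choosing an admissible mesh from the sample.*

The closest earlier work is in approximation theory. The saturation theorem of Butler and Richards (1972) and the inverse theorems in DeVore and Lorentz (1993, Sect. 12.2) infer smoothness from good approximation on every uniform mesh, or on a well-mixed family of meshes. A bound on $R_k$ supplies only one good mesh for each $k$, and these meshes may be nested.

For the nested dyadic meshes there is the theory of Haar series. Golubov (1964) showed that the Haar coefficients of a continuous function control its smoothness in the supremum norm. Golubov (1972) bounded the $L_p$ modulus of continuity in terms of best Haar approximations. Bočkarev (1969) and Garrigós, Seeger and Ullrich (2022, Theorem 1.8) bounded Sobolev norms by Haar coefficients, for functions assumed in advance to be absolutely continuous. Proposition (2.2) below is an inequality of this kind. It assumes only continuity, and the meshes at different scales may be unrelated.

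In statistics, Kerkyacharian and Picard (1993) identified the densities for which certain linear estimators attain a given power rate. Polynomial lower bounds on the bias of histograms, under Hölder conditions, are used in model selection; see Arlot (2009). Stone (1985) compared data-based widths with the best width. The idea of prescribing a whole sequence of errors goes back to Bernstein's lethargy theorem; see Pinkus (2003). In that theorem any sequence decreasing to zero can occur. The obstruction in (1.6), its sufficiency, and the laws in (1.7) and (1.9) appear to be new.

The proofs start from the usual separation of variance and bias. Let $f_M$ be the function obtained by averaging $f$ over each cell, and let $b(M)=\int(f-f_M)^2$. By Proposition 1.10 of Freedman and Diaconis (1981),

$$\delta_k^2(M)=\frac1k\Big(\frac1h-\int f_M^2\Big)+b(M). \tag{1.11}$$

The coefficient of $1/k$ is nonnegative, and $b(M)\to0$ as $h\to0$. This gives (1.4). Also, $\int f_M^2\le\int f^2$.

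Section 2 shows that continuity restricts the way the bias can decrease. Section 3 constructs densities whose bias decreases in any way allowed by this restriction. Section 4 passes from the bias to $R_k$, and proves (1.6–1.9). Section 5 proves (1.10).

## 2. The Bias

Dividing every cell of an admissible mesh into $N$ equal parts gives another admissible mesh. A change of location and scale multiplies $R_k$ and $\beta$ by the same constant. So it may be assumed that the integers form an admissible mesh, and that $I$ contains $(0,4)$. The multiples of $2^{-n}$ then form an admissible mesh $M_n$, for each $n\ge0$.

Write $\|\cdot\|$ for the $L_2$ norm, and let

$$e_n=e_n(f)=\inf\{\|f-f_M\|: M \text{ admissible, of width at least } 2^{-n}\}.$$

This sequence is nonincreasing and tends to $0$. For any such sequence, put

$$T_n=2^{n/2}\sum_{j\ge n}2^{j/2}e_j=2^ne_n+2^{-1/2}T_{n+1}.$$

(2.1) **Lemma.** *$T_n$ is almost increasing if and only if there is a constant $C$ with $2^ie_i\le CT_n$ whenever $i\le n$.*

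*Proof.* The condition is necessary because $2^ie_i\le T_i$. If it holds and $i\le n$, then

$$T_i=\sum_{j=i}^{n-1}2^{(i-j)/2}\,2^je_j+2^{(i-n)/2}T_n\le(4C+1)T_n.\qquad\square$$

For an open interval $U\subset I$, define $\omega(t)\ge0$ by

$$\omega(t)^2=\int_{U\cap(U-t)}[f(x+t)-f(x)]^2\,dx.$$

The next result bounds $\omega$ at a given scale by the bias at finer scales only. The idea is that the jumps of a good step approximation have to be broken up as the mesh gets finer, because $f$ has no jumps. The amount broken up at each scale is limited by the bias at that scale.

(2.2) **Proposition.** *Suppose $f\in L_2$ is continuous on $U$. If $0\le i\le n$ and $0<t\le2^{-i}$, then*

$$\omega(t)\le5\cdot2^{-i}\,T_n.$$

*Proof.* By the triangle inequality, $\omega(t)\le2^{n-i}\omega(2^{i-n}t)$. So it is enough to treat $i=n$. Fix $\varepsilon>0$ and a compact interval $[v,w]\subset U$ with $w-v>t$. (If there is no such interval, $\omega(t)=0$.) For $g\in L_2$, define $N(g,t)\ge0$ by

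$$N(g,t)^2=\frac1t\int_v^{w-t}\big(|g(x+t)-g(x)|-\varepsilon\big)_+^2\,dx.$$

The map $y\mapsto(|y|-\varepsilon)_+$ has Lipschitz constant 1, so

$$|N(g,t)-N(s,t)|\le2t^{-1/2}\|g-s\|. \tag{2.3}$$

Let $s$ be constant on the cells of a mesh of width at least $t$, with jump $c_z$ at the mesh point $z$. An interval $(x,x+t]$ contains at most one mesh point. Hence

$$N(s,t)^2=\sum_{v<z<w}(|c_z|-\varepsilon)_+^2\,\min\Big\{1,\ \frac{z-v}t,\ \frac{w-z}t,\ \frac{w-v-t}t\Big\}.$$

The same formula holds with $t/2$ in place of $t$, and each minimum is nonincreasing in $t$. So $N(s,t)\le N(s,t/2)$.

Take $s=f_M$, apply (2.3) at $t$ and at $t/2$, and take the infimum over admissible $M$ of width at least $2^{-n}$. Since $2+2\sqrt2<5$,

$$N(f,t)\le N(f,t/2)+5t^{-1/2}e_n.$$

Repeat this with $2^{-l}t$ and $n+l$ in place of $t$ and $n$. Because $f$ is uniformly continuous on $[v,w]$, the term $N(f,2^{-l}t)$ vanishes for large $l$. Therefore

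$$t^{1/2}N(f,t)\le5\sum_{l\ge0}2^{l/2}e_{n+l}=5\cdot2^{-n}T_n.$$

Let $\varepsilon$ decrease to $0$, and let $[v,w]$ increase to $U$. $\square$

(2.4) **Corollary.** *Assume* (1.3).

(a) *$\inf_nT_n>0$, and every $e_n$ is positive.*

(b) *$T_n$ is almost increasing.*

(c) *If $\gamma=\infty$, then $T_n\to\infty$.*

*Proof.* Take $U$ to be the interior of $I$.

*Claim* (a). Since $f$ is not constant, $\omega(t)>0$ for some $t\le1$. Use (2.2) with $i=0$. If $e_n$ vanished, so would $T_n$.

*Claim* (b). On a cell of width $h$, the integral of $(f-f_M)^2$ equals $h^{-1}$ times the integral of $[f(y)-f(x)]^2$ over the pairs $x<y$ in the cell. Summing over the cells in $I$,

$$b(M)\le\frac1h\int_0^h\omega(t)^2\,dt. \tag{2.5}$$

Take $M=M_i$. By (2.2), $2^ie_i\le5T_n$ for $i\le n$. Now use (2.1).

*Claim* (c). Suppose $T=\liminf T_n$ is finite. By (2.2), $\omega(t)\le5\cdot2^{-i}T$ whenever $t\le2^{-i}$. So $\omega(t)\le10Tt$ for $t\le1$. The difference quotients of $f$ are thus bounded in $L_2$, and a weak limit point is a distributional derivative of $f$ in $L_2(U)$. Being continuous, $f$ is locally absolutely continuous, and $\gamma\le100T^2$. $\square$

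When $\gamma$ is finite, the bias is known.

(2.6) **Lemma.** *Suppose $f\in L_2$ and $\gamma<\infty$. Then $b(M)/h^2\to\gamma/12$ as $h\to0$, uniformly over admissible meshes.*

*Proof.* If $Z$ is not empty, all admissible meshes share a reference point, and this is Proposition 2.7 of Freedman and Diaconis (1981). Otherwise $I$ is the whole line. For smooth functions with compact support, the assertion follows from Taylor's theorem. Such functions are dense for the norm $\|f\|+\|f'\|$. Finally, $\|f-f_M\|/h$ is a seminorm in $f$, and is at most $\|f'\|$ by (2.5). So the assertion passes to the limit. $\square$

## 3. Examples

The object of this section is to prove the converse of (2.4b). The examples are built from distribution functions of random variables with independent binary digits. Such functions are classical; see Salem (1943) and Marsaglia (1971).

Choose parameters $\lambda_0,\lambda_1,\dots$ in $[0,\frac12]$. Let $\xi_0,\xi_1,\dots$ be independent, with $\xi_j=1$ with probability $\lambda_j$ and $\xi_j=0$ otherwise. Let $F$ be the distribution function of $Y=\sum_{j\ge0}\xi_j2^{-j-1}$. The *bump* with these parameters is

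$$B(x)=F(x-1)-F(x-2).$$

It is unimodal, takes values in $[0,1]$, and vanishes off $[1,3]$. If $\sum\lambda_j=\infty$, every sequence of digits has probability at most $\prod(1-\lambda_j)=0$, so $B$ is continuous. Put

$$\pi_n=\prod_{j<n}\big[\lambda_j^2+(1-\lambda_j)^2\big]^{1/2}\le1.$$

(3.1) **Lemma.** (a) *There is a function $s$, constant on the cells of $M_n$ and vanishing off $[1,3]$, with*

$$\|B-s\|\le2\sum_{j\ge n}2^{-j/2}\lambda_j\pi_j.$$

(b) *If $s$ is constant on the cells of any mesh of width at least $2^{-n}$, then*

$$\int_0^4(B-s)^2\ge\tfrac1{256}\,2^{-n}\lambda_n^2\pi_n^2.$$

*Proof.* Let $Y_n=\sum_{j<n}\xi_j2^{-j-1}$, with distribution function $F_n$. Write $m_n(z)=P\{Y_n=z\}$ for $z\in M_n\cap[0,1)$. Then $\sum_zm_n(z)^2=\pi_n^2$.

*Claim* (a). The difference $F_j-F_{j+1}$ equals $\lambda_jm_j(z)$ on $[z,z+2^{-j-1})$, and vanishes off these intervals. So its norm is $2^{-(j+1)/2}\lambda_j\pi_j$. Also $F_j\to F$ pointwise. Take $s(x)=F_n(x-1)-F_n(x-2)$.

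*Claim* (b). On $(-1,1)$ the function $B(x+1)$ agrees with $F(x)$. After translating $s$, it is enough to bound $\int_{-1}^1(F-s)^2$ from below.

Put $\ell=2^{-n}$ and fix $z\in M_n\cap[0,1)$. Let $y$ be either $z$ or $z+\ell/2$. If $Y_{n+1}=y$ and $\xi_{n+1}=\xi_{n+2}=0$, then $y\le Y\le y+\ell/8$. This event has probability at least $\mu=\lambda_nm_n(z)/4$. Hence

$$F(x+\ell/4)-F(x)\ge\mu\qquad\text{for } y-\ell/8<x<y.$$

Let $V(y)=(y-\ell/8,\ y+\ell/4)$. It follows that, for any constant $c$,

$$\int_{V(y)}(F-c)^2\ge\frac\ell8\cdot\frac{\mu^2}2=\frac{\ell\,\lambda_n^2\,m_n(z)^2}{256}.$$

The intervals $V(z)$ and $V(z+\ell/2)$ are disjoint. Both lie in $(z-\ell/8,\ z+3\ell/4)$, which is too short to hold two mesh points. So $s$ is constant on at least one of them. As $z$ varies, the intervals $(z-\ell/8,\ z+3\ell/4)$ are disjoint and lie in $(-1,1)$. Sum over $z$. $\square$

(3.2) **Proposition.** *Let $e_n$ be any positive, nonincreasing sequence tending to $0$, for which $T_n$ is almost increasing. There is a density $f$, continuous on the line and vanishing off $[0,4]$, with $e_n(f)\asymp e_n$. If $T_0<\infty$, it can be taken unimodal.*

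*Construction.* Changing $e_n$ by bounded factors, suppose each term is an integer power of 2, and $e_0=e_1=1$. Let $d_n=e_n$ if $e_{n+1}<e_n$, and $d_n=0$ otherwise. Then

$$e_n=\max_{j\ge n}d_j\le\sum_{j\ge n}d_j\le2e_n. \tag{3.3}$$

Put $\eta_n=2^{n/2}d_n$ and $\sigma_n=\sum_{j\ge n}\eta_j$. By (3.3) and a change in the order of summation,

$$2^{n/2}\sigma_n\le T_n\le4\cdot2^{n/2}\sigma_n. \tag{3.4}$$

It is enough to find a continuous $g\ge0$, vanishing off $[0,4]$, and positive constants $C$ and $c$, such that for all $n$:

(3.5) $\|g-s\|\le C\sum_{j\ge n}d_j$ for some $s$ which is constant on the cells of $M_n$;

(3.6) $\|g-s\|\ge c\,d_n$ for every $s$ which is constant on the cells of a mesh of width at least $2^{-n}$.

Indeed, a width which is at least $2^{-n}$ is at least $2^{-j}$ for all $j\ge n$. So (3.3) gives $ce_n\le e_n(g)\le2Ce_n$, and $f=g/\int g$ will do. There are two cases.

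*Case 1: $\sigma_0<\infty$.* Here $g$ will be a single bump. The plan is to make $\pi_n$ comparable to $\sigma_n$. However, $\pi_n$ cannot fall by more than a factor $\sqrt2$ in one step, so $\sigma_n$ must be regularized first.

By (3.4) and the hypothesis, there is a $K\ge1$ with

$$2^{n/2}\sigma_n\le K\,2^{j/2}\sigma_j\qquad\text{for } j\ge n. \tag{3.7}$$

Let $J_n=\inf_{j\ge n}2^{(j-n)/2}\sigma_j$. Then

$$\sigma_n/K\le J_n\le\sigma_n\qquad\text{and}\qquad J_n=\min\{\sigma_n,\ \sqrt2\,J_{n+1}\}.$$

Since $\sigma_n\ge\sigma_{n+1}\ge J_{n+1}$, the ratio $\rho_n=J_{n+1}/J_n$ lies in $[2^{-1/2},1]$. Define $\lambda_n\in[0,\frac12]$ by

$$\lambda_n^2+(1-\lambda_n)^2=\rho_n^2,$$

and let $g$ be the bump with these parameters. Then $\pi_n=J_n/J_0\to0$. So $\sum\lambda_n=\infty$, and $g$ is continuous. From $1-\rho_n=2\lambda_n(1-\lambda_n)/(1+\rho_n)$,

$$\tfrac12\lambda_nJ_n\le J_n-J_{n+1}\le2\lambda_nJ_n. \tag{3.8}$$

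It remains to estimate $J_n-J_{n+1}$.

For the lower bound, suppose first that $J_n=\sigma_n$. Then $J_n-J_{n+1}\ge\sigma_n-\sigma_{n+1}=\eta_n$. Otherwise $J_n=\sqrt2J_{n+1}$, and

$$J_n-J_{n+1}=(1-2^{-1/2})J_n\ge(1-2^{-1/2})\,\eta_n/K.$$

In either event, (3.8) shows that $2^{-n/2}\lambda_n\pi_n$ is at least a constant times $d_n$. Now (3.1b) gives (3.6).

For the upper bound, choose an integer $L\ge1$ with $2^{(L-1)/2}\ge K$. Then

$$2^{(j-n-1)/2}\sigma_j\ge\sigma_{n+L}\qquad\text{for all } j\ge n+1.$$

For $j\le n+L$ this holds because $\sigma$ is nonincreasing. For $j>n+L$ it follows from (3.7), with $n+L$ in place of $n$. Thus $J_{n+1}\ge\sigma_{n+L}$, and

$$2^{-n/2}(J_n-J_{n+1})\le2^{-n/2}(\sigma_n-\sigma_{n+L})\le2^{L/2}(d_n+\dots+d_{n+L-1}).$$

Now (3.8) and (3.1a) give (3.5).

*Case 2: $\sigma_0=\infty$.* Let $n_1<n_2<\cdots$ be the indices with $d_n>0$. Then $n_\nu\ge\nu$ and $d_{n_\nu}\le2^{1-\nu}$.

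Partition the nonnegative integers into sets $S_1,S_2,\dots$, with $\sum_{l\in S_\nu}\eta_l=\infty$ for each $\nu$. To do this, cut the integers into finite blocks, on each of which $\eta$ sums to at least 1, and give infinitely many blocks to each set.

Let $B_\nu$ be the bump with $\lambda_0=\frac12$ and, for $j\ge1$,

$$\lambda_j=\min\{\tfrac12,\ \eta_{n_\nu+j}/\eta_{n_\nu}\}\ \text{ if } n_\nu+j\in S_\nu,\qquad\lambda_j=0\ \text{ otherwise}.$$

These parameters have an infinite sum, so $B_\nu$ is continuous.

Divide $[4\cdot2^{-\nu},\,8\cdot2^{-\nu}]$ into $2^{n_\nu-\nu}$ pieces of length $4\cdot2^{-n_\nu}$. On the piece starting at $z$, let

$$g_\nu(x)=2^{\nu/2}d_{n_\nu}\,B_\nu\big(2^{n_\nu}(x-z)\big),$$

and let $g_\nu$ vanish off these pieces. The $g_\nu$ have disjoint supports, and their heights tend to $0$. So $g=\sum g_\nu$ is continuous. The scaling and repetition which turn $B_\nu$ into $g_\nu$ multiply $L_2$ norms by exactly $d_{n_\nu}$.

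In (3.6), only $n=n_\nu$ needs attention. Apply (3.1b), with index $0$, on each piece of $g_\nu$. Since $\lambda_0\pi_0=\frac12$, this gives $\|g-s\|\ge d_{n_\nu}/32$.

For (3.5), approximate each $g_\nu$ separately. If $n_\nu\ge n$, use the zero function, with error at most $2d_{n_\nu}$. If $n_\nu<n$, use (3.1a) with index $n-n_\nu$. The error is then at most

$$2d_{n_\nu}\sum_{j\ge n-n_\nu}2^{-j/2}\lambda_j\le2\sum_{l\ge n,\ l\in S_\nu}d_l.$$

The $S_\nu$ are disjoint, so the errors add up to at most $4\sum_{l\ge n}d_l$. $\square$

*Note.* In the construction for Case 2, take instead $\lambda_j=0$ for all $j\ge1$. The bumps are then discontinuous, but (3.5) and (3.6) hold with no hypothesis on $T_n$. So every positive nonincreasing sequence tending to $0$ is comparable to $e_n(f)$ for some bounded density $f$.

The next example supplies the sequences needed for (1.9).

(3.9) *Example.* Let $0\le p\le P\le\infty$, with $1/p+1/P\ge1$. There is a nondecreasing sequence $y_n\to\infty$ with

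$$\liminf y_n/n=p,\qquad\limsup y_n/n=P,$$

such that $T_n$ is almost increasing for $e_n=2^{-y_n/2}$.

*Construction.* Put $u_n=2^ne_n$, so $T_n\ge u_n$. By (2.1), it is enough to arrange that

$$T_n\ge\max_{i\le n}u_i. \tag{3.10}$$

Suppose first that $P\le2$. Start at $y_0=0$. Let the increments $y_n-y_{n-1}$ be $p$ and $P$ on alternate blocks of rapidly increasing length, replacing any zero increment by $1/n$. The increments are at most 2, so $u_n$ is nondecreasing and (3.10) holds.

Now suppose $P>2$, so $p<2$. Choose $p_\nu\to p$ and $P_\nu\to P$, with

$$0<p_\nu<2<P_\nu<\infty\qquad\text{and}\qquad1/p_\nu+1/P_\nu\ge1.$$

Start at $y_0=0$ and use the increment 2, except on certain widely separated stretches. The $\nu$th stretch has the form $N<n\le N'$. On it, $y_n$ has the constant value

$$y^*=P_\nu(y_N-N),\qquad\text{and}\qquad N'=\lceil y^*/p_\nu\rceil.$$

After the preceding stretch, $y_n/n$ moves monotonically toward 2. So $N$ can be chosen so large that $y^*\ge y_N$ and $N'>N$, while $y^*/(N+1)$ is within $1/\nu$ of $P_\nu$ and $y^*/N'$ is within $1/\nu$ of $p_\nu$. This gives the required $\liminf$ and $\limsup$.

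To check (3.10), observe that

$$N'-y^*\ge y^*(1/p_\nu-1)\ge-y^*/P_\nu=N-y_N.$$

That is, $2^{N'/2}e_{N'}\ge2^{N/2}e_N$. In particular, $u_{N'}\ge u_N$. Now $u_n$ increases for $N<n\le N'$, and is constant between stretches. By induction, $u_n=\max_{i\le n}u_i$ at the end of each stretch and between stretches, so (3.10) holds there. For $N<n\le N'$,

$$T_n\ge2^{n/2}\,2^{N'/2}e_{N'}\ge\max\{u_N,u_n\}=\max_{i\le n}u_i.\qquad\square$$

## 4. The Optimization

For a positive nonincreasing sequence $e_n$ tending to $0$, put

$$q_k=\min_{n\ge0}\Big(\frac{2^n}k+e_n^2\Big)\qquad\text{and}\qquad k_n=2^n/e_n^2.$$

Then $q_k\to0$, $kq_k\to\infty$, and $k_{n+1}\ge2k_n$. Three lemmas will translate statements about $e_n$ into statements about $R_k$.

(4.1) **Lemma.** *Let $f\in L_2$ be a density for which every $e_n=e_n(f)$ is positive. Then $R_k\le q_k$ and $R_k\asymp q_k$.*

*Proof.* The inequality is immediate from (1.11). For the lower bound, let $M$ be admissible, of width $h$. If $2^{-n}\le h<2^{1-n}$ with $n\ge1$, then

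$$\frac1{kh}+b(M)\ge\frac{2^{n-1}}k+e_n^2\ge\frac{q_k}2.$$

If $h\ge1$, then $b(M)\ge e_0^2\ge q_k/2$ for large $k$. So $R_k\ge q_k/2-\|f\|^2/k\ge q_k/3$ for large $k$. The earlier terms $R_k$ are positive by monotonicity. $\square$

(4.2) **Lemma.** *For $k_n\le k<k_{n+1}$,*

(a) $2^n\le kq_k\le2^{n+2}$;

(b) $\Phi_k(q)\asymp(k_n/k)^{1/2}\,2^ne_n+T_{n+1}$, *with absolute constants. The two sides are finite or infinite together.*

*Consequently, $\Phi_k(q)$ is almost increasing if and only if $T_n$ is.*

*Proof. Claim* (a). For $i\le n$, one has $ke_i^2\ge k_ne_n^2=2^n$. For $i>n$, one has $2^i\ge2^n$. This gives the lower bound. For the upper bound, use the index $n+1$ in the definition of $q_k$.

*Claim* (b). By (a), for $j\ge k$,

$$jq_j\asymp2^n+\sum_{i>n:\ k_i\le j}2^i.$$

Multiply by $j^{-3/2}$ and sum. Since $\sum_{j\ge x}j^{-3/2}\asymp x^{-1/2}$ for $x\ge1$,

$$\sum_{j\ge k}q_jj^{-1/2}\asymp2^nk^{-1/2}+\sum_{i>n}2^ik_i^{-1/2}=2^nk^{-1/2}+\sum_{i>n}2^{i/2}e_i.$$

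Now multiply by $(kq_k)^{1/2}\asymp2^{n/2}$.

For the last assertion, finitely many terms can be ignored. By (b), $\Phi_k(q)$ is at least a constant times $T_{n+1}$, and at most a constant times $T_n$. So it is almost increasing if $T_n$ is. Conversely, for large $n$ the integer $k=\lceil k_n\rceil$ is less than $2k_n\le k_{n+1}$, and for this $k$, (b) gives $\Phi_k(q)\asymp T_n$. $\square$

(4.3) **Lemma.** *Suppose $r_k$ satisfies* (1.4) *and $kr_k\to\infty$. There is a positive nonincreasing sequence $e_n\to0$ with $q_k\asymp r_k$.*

*Proof.* Normalize so that $r_1=1$. Let $\kappa_n$ be the least $k$ with $kr_k\ge2^n$, and put $e_n^2=r_{\kappa_n}$. If $k\ge\kappa_n$, then $r_k\le e_n^2$. If $k<\kappa_n$, then $r_k<2^n/k$. So $r_k\le q_k$.

In the other direction, take the least $n$ with $2^n>kr_k$. Then $2^n/k\le2r_k$. Also $\kappa_n>k$, so $e_n^2\le r_k$. Thus $q_k\le3r_k$. $\square$

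*Proof of Theorem* (1.6). Comparable sequences $r$ have comparable $\Phi_k(r)$. So necessity follows from (2.4a–b), (4.1) and (4.2).

For sufficiency, suppose $\Phi_k(r)$ is almost increasing. If $kr_k$ were bounded, then $r_k\asymp1/k$ and $\Phi_k(r)\asymp k^{-1/2}$, a contradiction. So (4.3) supplies a sequence $e_n$ with $q_k\asymp r_k$. By (4.2), its $T_n$ is almost increasing, and is finite exactly when the series in (1.5) converges. Take $f$ from (3.2). Then $e_n(f)\asymp e_n$, and $R_k\asymp r_k$ by (4.1). $\square$

*Note.* Use instead the discontinuous bumps of the note after (3.2). It follows that every $r_k$ satisfying (1.4), with $kr_k\to\infty$, is comparable to $R_k$ for some bounded density. So the condition on $\Phi_k$ is due to continuity alone.

*Proof of Theorem* (1.7). Suppose $\gamma=\infty$. Then $T_n\to\infty$ by (2.4c), so $\Phi_k(R)\to\infty$ by (4.1) and (4.2b). If $k^{2/3}R_k$ were bounded, $\Phi_k(R)$ would be bounded too. So its $\limsup$ is infinite.

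Suppose $\gamma<\infty$. The argument here is that of Freedman and Diaconis. For any fixed $n$, the meshes of width at least $2^{-n}$ have $b(M)\ge e_n^2>0$, so they can be ignored for large $k$. For small widths, (1.11) and (2.6) give

$$\delta_k^2(M)=\frac1{kh}+(1+o(1))\,\frac{\gamma h^2}{12}+O(1/k),$$

where the $o(1)$ refers to $h\to0$. The minimum of $1/kh+\gamma h^2/12$ over $h>0$ is $\beta k^{-2/3}$, and all the widths $1/N$ are admissible. Hence $R_k\sim\beta k^{-2/3}$, and

$$\Phi_k(R)\sim\beta^{1/2}k^{1/6}\cdot6\beta k^{-1/6}=6\beta^{3/2}=\tfrac92\gamma^{1/2}.\qquad\square$$

*Proof of Corollary* (1.8). The first assertion is contained in (1.7). For the second, use the best mesh for sample size $k$ on a sample of size $k-1$. If its width is $h_k\ge ck^{-1/3}$, then (1.11) shows

$$R_{k-1}-R_k\le\frac1{k(k-1)h_k}=O(k^{-5/3}).$$

Since $R_k\to0$, summation gives $R_k=O(k^{-2/3})$. $\square$

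*Proof of Theorem* (1.9). Assume (1.3). Since $R_k$ is positive and satisfies (1.4), $0\le a\le A\le1$. If $a\le\frac12$, then $1/a+1/A\ge3$ is automatic.

Otherwise, fix $\theta$ with $\frac12<\theta<a$. Then $R_j\le Cj^{-\theta}$ for all $j$. Splitting the sum at $j=R_k^{-1/\theta}$,

$$\sum_{j\ge k}R_jj^{-1/2}\le\sum_{j\ge1}\min\{R_k,\ Cj^{-\theta}\}\,j^{-1/2}=O\big(R_k^{\,1-1/(2\theta)}\big).$$

So $\Phi_k(R)^2=O(kR_k^{3-1/\theta})$. But $\Phi_k(R)$ is bounded away from $0$, by (2.4a), (4.1) and (4.2b). Taking logarithms, $A(3-1/\theta)\le1$. Let $\theta$ increase to $a$.

Conversely, let $(a,A)$ be a pair in the stated region. Put $p=a/(1-a)$ and $P=A/(1-A)$, so that

$$1/p+1/P=1/a+1/A-2\ge1.$$

Take $y_n$ and $e_n$ from (3.9), and $f$ from (3.2). Then $R_k\asymp q_k$, and $\log_2k_n=n+y_n$. By (4.2a),

$$\frac{\log(1/R_k)}{\log k}=1-\frac{n+O(1)}{\log_2k}\qquad\text{for } k_n\le k<k_{n+1}.$$

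Up to $o(1)$, the least value on this range of $k$ is $y_n/(n+y_n)$, and the greatest is $y_{n+1}/(n+1+y_{n+1})$. So the $\liminf$ is $p/(1+p)=a$ and the $\limsup$ is $P/(1+P)=A$, the latter being read as 1 when $P=\infty$. $\square$

*Note.* The proof of the inequality $1/a+1/A\ge3$ used (1.3) only through (2.4a). That claim follows from (2.2) on any open interval $U\subset I$ where $f$ is continuous and not constant. So the inequality holds for every $L_2$ density which has such an interval, however it behaves elsewhere.

## 5. Meshes Chosen from the Data

A wide mesh has a large bias, whatever the sample. So the point is to bound the sampling error from below for all narrow meshes at once.

*Proof of Proposition* (1.10). Choose a compact interval $V$ of positive length inside $I$, and $m>0$, such that $m\le f\le2m$ on $V$. For large $k$, define $n$ by $k_n\le k<k_{n+1}$, and put $u=2^{-n}$. By the definition of $k_n$, together with (4.1) and (4.2a),

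$$e_n^2\ge\frac1{ku}\ge\frac{R_k}4. \tag{5.1}$$

In particular, $u\to0$ and $ku\to\infty$ as $k\to\infty$.

Let $L=1280$. Place $W=\lfloor|V|/((L+2)u)\rfloor$ disjoint windows in $V$. Each window consists of a middle block of length $Lu$, between two end blocks of length $u$. The blocks, and the intervals below, are closed on the left and open on the right.

For an interval $J$, let $D(J)$ be the number of observations in $J$, less $k\int_Jf$. Put $\tau=(mLku)^{1/2}$. Call a window *good* if

(i) $|D(J)|\ge\tau$ when $J$ is the middle block;

(ii) $|D(J)|\le\tau/4$ for every interval $J$ which lies in an end block and abuts the middle block.

The count in the middle block is binomial, with success probability between $mLu$ and $2mLu$. By the Berry–Esseen theorem, (i) has probability at least $0.3$ for large $k$, uniformly over the windows.

For (ii), fix an end block, and let $J_t$ be the abutting interval with probability $t$. Here $t\le2mu\le\frac12$. The process $D(J_t)/(1-t)$ is a martingale, with variance $kt/(1-t)\le4mku$. By Doob's inequality, (ii) fails in this block with probability at most

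$$\frac{4mku}{(\tau/4)^2}=\frac{64}L=0.05.$$

So each window is good with probability at least $0.2$. Let $G$ be the fraction of windows which are good. Then $E\,G\ge0.2$.

Now consider any mesh of width less than $u$. In a good window, choose a mesh point in each end block, and let $J$ be the interval between them. Then $|D(J)|\ge\tau/2$. Since $J$ is a union of cells, $\int_J(H-f)=D(J)/k$. By the Cauchy–Schwarz inequality,

$$\int_J(H-f)^2\ge\frac{\tau^2}{4k^2(L+2)u}\ge\frac m{5k}.$$

Summing over the good windows, $\int(H-f)^2\ge GWm/5k$.

For an admissible mesh of width at least $u$, the histogram is constant on the cells, so $\int(H-f)^2\ge e_n^2\ge1/ku$ by (5.1).

Since $W\asymp1/u$ and $G\le1$, there is a $c_1>0$ such that, for large $k$,

$$\int(H-f)^2\ge\frac{c_1G}{ku}$$

for all admissible meshes simultaneously. Take expectations and use (5.1). $\square$
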